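# Minimax-Optimal Unbiased Gradients for Variational Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential latent-variable models are often trained by maximizing the expected log-likelihood estimate of a particle filter. The gradient of this objective contains a resampling term so noisy that it is usually dropped or relaxed, and either choice introduces bias. We first show that per-decision control variates cannot fix this: the variance can stay of order $T^2$ for horizon $T$, however many particles are used. The remaining noise comes from products of different decisions, and we cancel it with control variates computed from the particle genealogy. The resulting estimator is exactly unbiased, costs two filter runs, and needs no reparameterization. For stable models with bounded scores and $N\ge T^{1+\varepsilon}$ particles, its variance is $O(T^3/N)$ for model parameters and $O(T^3/N^3)$ for proposal parameters. We prove that both rates are minimax optimal in $N$ and $T$, even among biased and adaptive algorithms with the same order of budget.

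## 1 Introduction

Models of speech, music and neural activity often explain a sequence of observations through a sequence of latent variables. Their likelihood $Z$ is intractable, but a particle filter returns an unbiased estimate $\hat Z$. The lower bound $\mathbb E\log\hat Z\le\log Z$ can then train both the model and the filter's proposal. This objective was introduced independently by Maddison et al. (2017), Naesseth et al. (2018) and Le et al. (2018), and is known as variational sequential Monte Carlo, or FIVO.

Resampling is discrete, so the gradient contains a score-function term. All three papers derive this term and then discard it because of its variance. The resulting bias does not vanish as the number of particles grows (Corenflos et al., 2021). Later methods modify the filter or estimate a different gradient, and recent work still trades bias against variance (Cumlin and Chatterjee, 2026). To our knowledge, it has remained open whether the original objective has an unbiased, linear-cost gradient estimator whose variance vanishes with $N$.

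We give such an estimator and determine the best possible rate. The difficulty is related to an observation of Zhao, Zhang and Wang (2026) about learning from black-box feedback. They decompose the noise of a gradient estimator into orthogonal increments, one per decision. Even with an exact action-value function, each increment retains a term that multiplies the scores of *other* decisions, and this term can be subtracted without bias. A particle filter makes $NT$ decisions, and these cross terms keep its gradient variance from vanishing.

Computing that correction directly would require conditional expectations over the whole future of the filter. We show that when $\log\hat Z$ is replaced by a power $\hat Z^m$, the cross terms can instead be removed by tracing $m$ lineages backward through the stored genealogy. We apply this to a Taylor polynomial of the logarithm and use the ordinary score function for the small remainder. Table 1 compares the result with earlier approaches.

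**Table 1.** Estimators of $\nabla\mathbb E\log\hat Z$. Here $\alpha$ and $\beta$ bound the model and proposal scores. †Under Assumption 3.1, for $N\ge T^{1+\varepsilon}$.

| Method | Unbiased | Behavior for large $N$ |
|---|---|---|
| Score function with per-decision control variates | ✓ | Variance can be $\Omega(T^2)$ |
| Resampling term dropped | ✗ | Bias persists |
| Relaxed resampling | ✗ | Differentiates a modified filter |
| Fisher's identity | ✗ | Targets $\nabla\log Z$, which ignores the proposal |
| **This paper** | ✓ | Variance $O(\alpha^2T^3/N+\beta^2T^3/N^3)$, minimax† |

## 2 Related Works

**Gradients through resampling.** Naesseth et al. (2018) reduce the variance with future-only returns and baselines, and give a leave-one-out estimator for $T=2$. Corenflos et al. (2021) and Cumlin and Chatterjee (2026) smooth the resampling step. Lai et al. (2022) obtain unbiased gradients for a different bound, using a quadratic-cost filter and reparameterized mixtures. Poyiadjis et al. (2011) estimate $\nabla\log Z$ consistently by Fisher's identity. Ścibior and Wood (2021) recover that estimator by automatic differentiation and largely leave proposal learning open. Their unbiased estimator of $\nabla Z$ is the case $m=1$ of our Equation (5).

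**Importance-weighted bounds.** When $T=1$ there is no resampling. Rainforth et al. (2018) show that the usual proposal gradient then has a signal-to-noise ratio of order $N^{-1/2}$. Order $N^{1/2}$ is attained by double reparameterization (Tucker et al., 2019) and by leave-one-out control variates (Liévin et al., 2020; Daudel et al., 2026). These constructions use independence between samples, which resampling destroys. We obtain the same growth at every fixed horizon.

**Control variates and particle genealogies.** The action-wise decomposition in Section 4.1 comes from Zhao et al. (2026), who also correct its cross-action terms but do not consider particle filters. Taylor expansions serve as control variates in Paisley et al. (2012) and Gu et al. (2016). Moments of $\hat Z$ are expanded over coalescence patterns by Del Moral et al. (2009) and Cérou et al. (2011). Our tracing procedure is the $m$-lineage version of the two-lineage construction that Lee and Whiteley (2018) use for variance estimation. What is new here is the gradient estimator built from these tools, its variance analysis, and the matching lower bound.

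## 3 Problem Statement

**Sequential model.** For a path $x=(x_1,\dots,x_t)$, let $p_t(x)>0$ be the $t$-th factor of the joint density, with the observations held fixed. Let $q_t(x)=q_t(x_t\mid x_{<t})>0$ be the proposal density. Both depend on a parameter vector $\theta$, and neither needs to be Markov. The latent variables may be discrete or continuous. Write

$$Z=\int\prod_{t=1}^Tp_t,\qquad w_t=p_t/q_t,\qquad a_t=\nabla\log p_t,\qquad b_t=\nabla\log q_t .$$

The proposal is known. One *call* evaluates $p_t$ and $a_t$ at one path.

**Particle filter.** Generation 1 consists of $N$ independent draws $X_1^i\sim q_1$. Set

$$\bar w_t=\frac1N\sum_i w_t(X_t^i),\qquad W_t^i=\frac{w_t(X_t^i)}{N\bar w_t},\qquad \hat Z=\prod_{t=1}^T\bar w_t .$$

For $t\ge2$, each particle $i$ independently draws a parent $I_t^i\sim W_{t-1}$ and extends the parent's path by $q_t$, giving $X_t^i$. Let $\mathcal F_t$ record the first $t$ generations. Our target is $g=\nabla\mathbb E\log\hat Z$.

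**Score function.** Let $s_t^i=b_t(X_t^i)+\nabla\log W_{t-1}^{I_t^i}$, without the second term when $t=1$. Put

$$S=\sum_{t,i}s_t^i,\qquad D=\sum_{t,i}W_t^i\,(a_t-b_t)(X_t^i).$$

For any continuously differentiable $\varphi$ on $(0,\infty)$,

$$\nabla\mathbb E\varphi(\hat Z)=\mathbb E\big[\varphi(\hat Z)S+\hat Z\varphi'(\hat Z)D\big].\tag{1}$$

**Stability.** Define $H_T=1$ and, going backward,

$$h_t=w_tH_t,\qquad H_{t-1}(x)=\int h_t(x,x')\,q_t(x'\mid x)\,dx' .$$

Thus $h_t$ is the expected product of the current and future weights, and $H_0=Z$.

**Assumption 3.1.** Near $\theta$, the functions $\log p_t$ and $\log q_t$ are continuously differentiable in the parameter, with uniformly bounded gradients. At $\theta$, for every $t$,

$$\|a_t\|\le\alpha,\qquad\|b_t\|\le\beta,\qquad 0<\sup h_t\le\kappa\inf h_t<\infty .$$

Since $w_t=h_t/H_t$, the weights are bounded above and away from zero, and $W_t^i\le\kappa^2/N$. Dominated convergence therefore justifies (1) and every later differentiation under an integral.

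Conditions of this type are standard in finite-sample bounds for $\hat Z$ (Cérou et al., 2011). For example, consider a state-space model whose weights vary by a factor of at most $\kappa_1$, and whose transition density varies by a factor of at most $\kappa_2$ in the previous state. Then $\kappa=\kappa_1\kappa_2$ works for all $T$.

Our results apply to any block of parameters separately. A block that enters only the proposal has $\alpha=0$.

Throughout, $\tau=T/N$ and $\operatorname{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\kappa$, a polynomial degree $k$, and fixed moment exponents.

## 4 Genealogical Control Variates

We first locate the noise that standard control variates leave behind. We then construct a computable correction and bound the variance that remains.

### 4.1 Why Per-Decision Control Variates Are Not Enough

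List the $NT$ decisions of the filter in order as $o_1,o_2,\dots$, each consisting of a parent and an extension. Write $s_j$ for their scores and $z_j=o_{<j}$ for their prefixes. For arbitrary square-integrable functions $Q_j(z_j,o_j)$, the estimator

$$\hat g_Q=D+\sum_j\Big[(\log\hat Z-Q_j)s_j+\mathbb E[Q_js_j\mid z_j]\Big]\tag{2}$$

is unbiased. This family includes constant baselines, future-only returns and the exact action-value function.

Following Zhao et al. (2026), split its noise into the orthogonal increments $\mathbb E[\hat g_Q\mid z_j,o_j]-\mathbb E[\hat g_Q\mid z_j]$. The $j$-th increment contains the cross term

$$\Big(\mathbb E[\log\hat Z\mid z_j,o_j]-\mathbb E[\log\hat Z\mid z_j]\Big)\sum_{i<j}s_i .$$

The two factors typically have sizes $1/N$ and $\sqrt{NT}$. Summing $NT$ squares suggests a variance of order $T^2$, whatever the value of $N$. The next example confirms this.

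> **Example 4.1.** Let $T\ge4$ be even, $N\ge2$, and $q_t$ uniform on $\{\pm1\}$. Take $w_t=(1+x_t/2)e^{\theta x_t}$ for $t\le T/2$ and $w_t=1+x_t/2$ afterward. At $\theta=0$ we have $\kappa=3$, $\alpha=1$ and $\beta=0$, so only resampling contributes to $S$.
>
> Both $S$ and $\hat g_Q-S\log\hat Z$ are $\mathcal F_{T/2+1}$-measurable. The last $T/2-1$ variables $\log\bar w_t$ are independent of this past and of each other. Since $\bar w_t\le3/2$, each has variance at least $\frac49\operatorname{Var}(\bar w_t)=\frac1{9N}$.
>
> Each of the $NT/2$ scores in generations $2,\dots,T/2+1$ has conditional variance $2\sum_{i,i'}W^iW^{i'}\mathbf 1\{x^i\ne x^{i'}\}$, computed on the preceding generation. As $W^i\ge\frac1{3N}$, this gives $\mathbb ES^2\ge T(N-1)/18$. Hence, for every choice of $Q$,
> $$\operatorname{Var}(\hat g_Q)\ge\mathbb E\operatorname{Var}(\hat g_Q\mid\mathcal F_{T/2+1})\ge\frac{T/2-1}{9N}\,\mathbb ES^2\ge\frac{T(T-2)}{648}.$$

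The late decisions in this example have zero score. A correction that acts along each decision's own score therefore cannot reach the noise they create.

### 4.2 Decomposition of the Likelihood Noise

We use the classical martingale decomposition of $\hat Z$ (Del Moral, 2004). Let $\bar h_t=N^{-1}\sum_ih_t(X_t^i)$, and define

$$M_0=1,\qquad M_t=\frac{\bar h_t}{Z}\prod_{s<t}\bar w_s,\qquad \xi_t^i=\frac{h_t(X_t^i)}{\mathbb E[h_t(X_t^i)\mid\mathcal F_{t-1}]} .$$

Then $M:=M_T=\hat Z/Z$. The denominator of $\xi_t^i$ equals $\bar h_{t-1}/\bar w_{t-1}$, or $Z$ when $t=1$. Hence $M_t=M_{t-1}\bar\xi_t$, where $\bar\xi_t$ is the average of the $\xi_t^i$. Given $\mathcal F_{t-1}$, these variables are independent, have mean one, and lie in $[1/\kappa,\kappa]$.

**Lemma 4.2 (Moments).** Let $N\ge T$. For every fixed real $\gamma$, $\mathbb EM_t^\gamma\le C$. For $\gamma\ge2$,

$$\|M-1\|_{L^\gamma}\le C\sqrt\tau,\qquad \|S\|_{L^\gamma}\le C(\alpha+\beta)\sqrt{NT}.$$

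*Proof.* Condition on $\mathcal F_{t-1}$ and on a fixed set $J$ of at most $2k$ particles of generation $t$. The conditional mean and second moment of $\bar\xi_t-1$ are both $O(1/N)$. A second-order Taylor expansion on $[1/\kappa,\kappa]$ gives

$$\mathbb E\big[\bar\xi_t^{\,\gamma}\mid\mathcal F_{t-1},(I_t^i,X_t^i)_{i\in J}\big]\le1+C/N.\tag{3}$$

Taking $J=\emptyset$ yields $\mathbb EM_t^\gamma\le e^{C\tau}$.

For martingale differences $d_j$ in a Hilbert space and $\gamma\ge2$, the inequality of Burkholder (1988), followed by Minkowski's inequality, gives

$$\Big\|\sum_jd_j\Big\|_{L^\gamma}^2\le(\gamma-1)^2\sum_j\|d_j\|_{L^\gamma}^2 .$$

Now $M-1$ is the sum of the $NT$ martingale differences $M_{t-1}(\xi_t^i-1)/N$, each of $L^\gamma$ norm at most $C/N$. Likewise, $S$ is the sum of $NT$ martingale differences bounded by $3(\alpha+\beta)$. ∎

Thus $\hat Z/Z$ lies within order $\sqrt\tau$ of one, where the logarithm is close to a polynomial. It remains to remove the cross terms for the powers of $\hat Z$.

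### 4.3 Tracing Lineages

An *$m$-tracing* is an array of particle indices $K=(K_t^l)_{t\le T,\,l\le m}$, drawn backward through a completed filter.

1. Draw $K_T^1,\dots,K_T^m$ independently from $W_T$.
2. At time $t$, call lineage $l$ a *leader* if no $l'<l$ occupies the same particle, and a *follower* otherwise.
3. For $t\ge2$, each leader moves to the parent of its particle. Each follower draws $K_{t-1}^l$ afresh from $W_{t-1}$.

Let $Y_t^l=X_t^{K_t^l}$. Let $\pi_t$ be the partition of $\{1,\dots,m\}$ by equality of the $K_t^l$, and call $\pi=(\pi_1,\dots,\pi_T)$ the *pattern*. For a block $G\in\pi_t$, write $Y_t^G$ for the common path. Define

$$r=\sum_t(m-|\pi_t|),\qquad A=\sum_{t,l}a_t(Y_t^l),\qquad B=\sum_t\sum_{G\in\pi_t}(|G|-1)\,b_t(Y_t^G).$$

Here $r$ counts collisions. We have $\|A\|\le m\alpha T$ and $\|B\|\le\beta r$.

Each pattern also defines a finite measure $\Gamma_\pi$ that does not involve $N$. It has one variable $y_{t,G}$ for each block $G\in\pi_t$. These variables generate the paths $Y_t^l=(Y_{t-1}^{\min G},y_{t,G})$ for $l\in G$, and the density of $\Gamma_\pi$ is

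$$\prod_t\prod_{G\in\pi_t}q_t(Y_t^G)\,w_t(Y_t^G)^{|G|}.$$

Finally, let $\mu_N(\pi)=\prod_t(N)_{|\pi_t|}/N^m$, where $(N)_j=N(N-1)\cdots(N-j+1)$.

**Lemma 4.3 (Tracing identity).** For all $N,T,m$, every pattern $\pi$ and every bounded $f$,

$$\mathbb E\big[\hat Z^mf(Y);\ K\text{ has pattern }\pi\big]=\mu_N(\pi)\,\Gamma_\pi(f).\tag{4}$$

Consequently,

$$\nabla\mathbb E\hat Z^m=\mathbb E\big[\hat Z^m(A-B)\big].\tag{5}$$

The proof is in Appendix A.1. Comparing (5) with (1) shows that

$$\hat Z^m\,(S+mD-A+B)\tag{6}$$

has mean zero. This is our control variate. It contains the full product $\hat Z^mS$, and hence all of that product's cross terms, yet it requires no value function. Note also that proposal scores enter (5) only at collisions, which are rare when $N\gg T$.

**Sampling collisions.** To estimate the contribution of these rare events accurately, we use the union-sampling device of Karp and Luby (1983). The *root* of a final particle is its ancestor in generation 1. Let $W(e)$ be the total final weight of the particles with root $e$, and let $\chi=\sum_eW(e)^2$. Let $\nu$ count the pairs $l<l'$ for which $K_T^l$ and $K_T^{l'}$ share a root. Lineages follow true parents until their first collision, so $r\ge1$ exactly when $\nu\ge1$.

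For $m\ge2$, a *tilted tracing* changes only step 1. It chooses a uniform pair of lineages and a root $e$ with probability $W(e)^2/\chi$. That pair is drawn independently from $W_T$ conditioned on root $e$, and the other lineages are drawn from $W_T$. The law of a tilted tracing has density $\nu/\big(\binom m2\chi\big)$ relative to an ordinary one. Hence

$$\tilde B=\binom m2\,\frac{\chi B}{\nu},$$

evaluated on a tilted tracing, has conditional mean $\mathbb E[B\mid\mathcal F_T]$. For $m=1$, set $\tilde B=0$.

Let $\hat F_m$ be the average of $A$ over $N$ ordinary tracings, minus the average of $\tilde B$ over $N$ tilted tracings. All tracings are independent given $\mathcal F_T$.

### 4.4 The Corrected Estimator

For an integer $k\ge1$, write

$$P_k(u)=-\sum_{j=1}^k\frac{(1-u)^j}{j}=\sum_{m=0}^k\lambda_mu^m,\qquad R_k(u)=\log u-P_k(u).$$

Then $R_k(1)=0$ and $R_k'(u)=(1-u)^k/u$. An independent pilot run supplies the expansion point.

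> **Algorithm 1. Unbiased gradient with genealogical control variates.**
>
> 1. Run a pilot filter and keep its estimate $\hat Z'$.
> 2. Run an independent filter. Store its genealogy and compute $S$, $D$ and $U=\hat Z/\hat Z'$.
> 3. For $m=1,\dots,k$, compute $\hat F_m$ from the stored genealogy.
> 4. Return
> $$\hat g_k=R_k(U)\,S+(1-U)^kD+\sum_{m=1}^k\lambda_mU^m\hat F_m.\tag{7}$$

Equivalently, $\hat g_k$ is the usual estimator $S\log U+D$, minus $\lambda_0S$ and a linear combination of sampled versions of (6). It makes $2NT$ calls. With alias tables for the categorical draws, the additional work is $O(k^2NT)$ index and vector operations.

**Theorem 4.4.** Under Assumption 3.1, $\mathbb E\hat g_k=g$ for all $N,T,k\ge1$. If $N\ge T$, then

$$\operatorname{Var}(\hat g_k)\le C\left(\alpha^2\frac{T^3}{N}+\beta^2\frac{T^3}{N^3}+\beta^2T^2\Big(\frac TN\Big)^k\right).$$

In particular, if $N\ge T^{1+\varepsilon}$ and $k=\lceil3+2/\varepsilon\rceil$, then

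$$\operatorname{Var}(\hat g_k)\le C_{\kappa,\varepsilon}\left(\alpha^2\frac{T^3}{N}+\beta^2\frac{T^3}{N^3}\right).$$

The proof is in Appendix A.3. The cubic rate comes from counting collisions. A second moment involves two tracings, and its proposal part vanishes unless each has a collision of its own. If the two never meet, their contribution nearly cancels against the squared mean. What remains requires three collisions, and each costs a factor $T/N$.

## 5 A Matching Lower Bound

We first identify the leading terms of the gradient itself. Let $\eta_t$ be the probability measure on paths of length $t$ with density proportional to $q_t\prod_{s<t}p_s$, and define

$$v_t=\frac{\eta_t(h_t^2\,b_t)}{\eta_t(h_t)^2}.$$

**Proposition 5.1 (Size of the gradient).** Under Assumption 3.1, for $N\ge T$ and any $k\ge2$,

$$\Big\|g-\nabla\log Z-\frac1{2N}\sum_{t=1}^Tv_t\Big\|\le C\big(\alpha T\tau+\beta\tau^2+\beta T\tau^{k/2}\big).$$

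The proof is in Appendix A.4.

**Theorem 5.2.** Fix $\kappa>1$, $\varepsilon>0$ and $\Lambda\ge1$. There are $c>0$ and $N_0$, depending only on these numbers, with the following property. Let $\alpha,\beta\ge0$ and $N\ge\max(N_0,T^{1+\varepsilon})$. Then there is a proposal on a finite space such that every randomized algorithm making at most $\Lambda NT$ adaptive calls has

$$\mathbb E|\hat g-g|^2\ge c\left(\alpha^2\frac{T^3}{N}+\beta^2\frac{T^3}{N^3}\right)$$

on some model with scalar $\theta$ that satisfies Assumption 3.1. The first term alone is a lower bound whenever $N\ge N_0T$.

The proof is in Appendix A.5. The hard model has two branches whose mean weights differ by order $(NT)^{-1/2}$, which is too little to detect within the budget. Over $T$ steps, this difference shifts the posterior mass of the branches by order $\sqrt\tau$. The gradient then moves by order $\sqrt\tau\,(\alpha T+\beta\tau)$.

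## 6 Discussion of the Results

**Do more particles help the proposal?** They do with this estimator. Take $\alpha=0$, fix $T$, and suppose $\sum_tv_t\ne0$. Proposition 5.1 with $k=4$ gives $\|g\|=\Theta(1/N)$, and Theorem 4.4 gives $\operatorname{Var}(\hat g_3)=O(N^{-3})$. The signal-to-noise ratio $\|g\|/\sqrt{\operatorname{Var}(\hat g_3)}$ is therefore $\Omega(\sqrt N)$.

**Which regimes are settled?** Theorems 4.4 and 5.2 match up to constants for all $\alpha,\beta$ when $N\ge\max(N_0,T^{1+\varepsilon})$. If $\beta=O(\alpha)$, they match for all $N\ge N_0T$, and degree $k=1$ suffices. This is the scale of $N$ at which the gap $\log Z-\mathbb E\log\hat Z$ becomes bounded.

**What remains open?** For $N<T$ we prove only unbiasedness. For proposal parameters with $N$ close to $T$, the upper bound has an extra term. The hard model remembers its first state, so rapidly mixing models may admit a smaller power of $T$. Our assumptions exclude unbounded weights and scores, and we treat only multinomial resampling at every step. The constants grow quickly with $k$ and $\kappa$, and we report no experiments.

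## 7 Conclusion

The resampling gradient of variational sequential Monte Carlo can be kept at no cost in the minimax rate. Its excess variance comes from interactions between decisions, and the particle genealogy contains enough information to cancel them. The resulting estimator is unbiased, has linear cost, and matches the lower bound for both model and proposal parameters.

## A Appendix

### A.1 Proof for Lemma 4.3

Fix an index array $\mathbf j=(j_t^l)$ with pattern $\pi$. Given $\mathcal F_T$, the probability that $K=\mathbf j$ is

$$\prod_lW_T^{j_T^l}\ \prod_{t=2}^T\Bigg[\prod_{l\text{ leader at }t}\mathbf 1\{I_t^{j_t^l}=j_{t-1}^l\}\prod_{l\text{ follower at }t}W_{t-1}^{j_{t-1}^l}\Bigg].\tag{8}$$

Multiply by $\hat Z^mf(Y)$ and integrate out generations $T,T-1,\dots,1$ in turn. We claim that on reaching generation $t$, the integrand contains the factor

$$\bar w_t^{\,m}\prod_{l=1}^mW_t^{j_t^l}=N^{-m}\prod_{l=1}^mw_t(X_t^{j_t^l}),$$

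and depends on that generation only through the particles occupied by leaders. This holds at $t=T$.

The leaders occupy distinct particles, which are independent given $\mathcal F_{t-1}$. Integrating the particle of leader $l$ against its parent indicator produces the factor $W_{t-1}^{j_{t-1}^l}$, together with an extension of $X_{t-1}^{j_{t-1}^l}$ with density $q_t$. The followers supply the remaining factors $W_{t-1}^{j_{t-1}^l}$ through (8). This proves the claim at $t-1$. At $t=1$, the leaders' particles are independent draws from $q_1$.

The result is $N^{-mT}\Gamma_\pi(f)$. There are $\prod_t(N)_{|\pi_t|}$ arrays with pattern $\pi$, which proves (4).

In particular, $\mathbb E\hat Z^m=\sum_\pi\mu_N(\pi)\Gamma_\pi(1)$. The coefficients do not depend on $\theta$, and the logarithmic derivative of the density of $\Gamma_\pi$ is

$$\sum_t\sum_{G\in\pi_t}\big(|G|\,a_t-(|G|-1)\,b_t\big)(Y_t^G)=A-B.$$

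Differentiating and applying (4) again gives (5). ∎

### A.2 How Often Do Lineages Collide?

Let $K,K'$ be $m$-tracings that are independent given $\mathcal F_T$, with collision counts $r,r'$. Let $\mathcal E$ be the event that they occupy a common particle at some time.

**Lemma A.1.** Let $N\ge T$ and $m\le k$. Then

$$\mathbb E[M^mr]\le C\tau,\qquad\mathbb E[M^mr;\ r\ge2]\le C\tau^2,$$

$$\mathbb E[M^{2m};\ \mathcal E]\le C\tau,\qquad\mathbb E[M^{2m}r^2;\ r'\ge1]\le C\tau^2,\qquad\mathbb E[M^{2m}rr';\ \mathcal E]\le C\tau^3 .$$

*Proof.* We treat one tracing ($d=m$, $r'=0$) and two tracings ($d=2m$) together. Let $\mathbb P_0$ be their law in the *neutral* filter, where all weights are equal.

*Step 1: the forest of an outcome.* Fix an outcome $\mathbf j$ of the tracing or tracings. Let $J_t$ be the set of indices occupied at time $t$, so $|J_t|\le d$. Every $i\in J_t$ holds a leader, so for $t\ge2$ the outcome prescribes a parent $u_t(i)\in J_{t-1}$. Outcomes with conflicting prescriptions have probability zero, and we discard them.

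This defines a forest on the vertices $(t,i)$, $i\in J_t$, with $n_e=\sum_{t\ge2}|J_t|$ edges. Let $\Omega_t$ be the event that the filter's parents agree with this forest through generation $t$.

Call each initial or fresh draw from a weight vector a *source*. The number of sources satisfies $n_s\le d+r+r'$. By (8),

$$\mathbb P(\mathbf j\mid\mathcal F_T)\le(\kappa^2/N)^{n_s}\,\mathbf 1_{\Omega_T},\qquad\mathbb P_0(\mathbf j)=N^{-n_s-n_e}.\tag{9}$$

Let $\operatorname{ch}(t,i)$ be the number of children of a vertex in the forest. Every childless vertex carries a source. Also, $\sum(\operatorname{ch}-1)\le0$, because a forest has fewer edges than vertices. Therefore

$$\sum_t\sum_{i\in J_t}|\operatorname{ch}(t,i)-1|\le2n_s.\tag{10}$$

*Step 2: comparison with the neutral filter.* Put $V_t^i=h_t(X_t^i)/\bar h_t=\xi_t^i/\bar\xi_t$, which lies in $[1/\kappa,\kappa]$. For $t\ge2$,

$$\mathbb E\big[\xi_t^i\,\mathbf 1\{I_t^i=j\}\mid\mathcal F_{t-1}\big]=\frac{W_{t-1}^jH_{t-1}(X_{t-1}^j)}{\bar h_{t-1}/\bar w_{t-1}}=\frac{V_{t-1}^j}{N}.$$

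Define $\Psi_t=\mathbf 1_{\Omega_t}M_t^d\prod_{i\in J_t}V_t^i$. For $t\ge2$,

$$\Psi_t=\mathbf 1_{\Omega_{t-1}}M_{t-1}^d\ \bar\xi_t^{\,d-|J_t|}\prod_{i\in J_t}\xi_t^i\,\mathbf 1\{I_t^i=u_t(i)\}.$$

Apply (3) with $J=J_t$, and then use conditional independence of the particles in $J_t$:

$$\begin{aligned}\mathbb E[\Psi_t\mid\mathcal F_{t-1}]&\le(1+C/N)\,N^{-|J_t|}\,\mathbf 1_{\Omega_{t-1}}M_{t-1}^d\prod_{j\in J_{t-1}}(V_{t-1}^j)^{\operatorname{ch}(t-1,j)}\\&\le(1+C/N)\,N^{-|J_t|}\,\kappa^{\sum_{j\in J_{t-1}}|\operatorname{ch}(t-1,j)-1|}\,\Psi_{t-1}.\end{aligned}$$

The same argument gives $\mathbb E\Psi_1\le1+C/N$. At the other end, $\mathbf 1_{\Omega_T}M^d\le\kappa^{|J_T|}\Psi_T$, and all vertices at time $T$ are childless. Iterating and using (10) gives $\mathbb E[M^d;\Omega_T]\le e^{C\tau}\kappa^{2n_s}N^{-n_e}$. Together with (9), this yields

$$\mathbb E[M^d;\ \text{outcome }\mathbf j]\le C\,\kappa^{4(r+r')}\,\mathbb P_0(\mathbf j).\tag{11}$$

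*Step 3: counting in the neutral filter.* Generate the outcome backward in time, with one independent uniform draw for each source and each edge. There are at most $d$ draws per generation. Call a draw a *hit* if it repeats an earlier draw in the same generation, and let $n$ be the total number of hits. Each draw is a hit with conditional probability at most $d/N$. A union bound gives

$$\mathbb P_0(n\ge j)\le\binom{dT}{j}\Big(\frac dN\Big)^j\le\frac{(d^2\tau)^j}{j!}.$$

Within one tracing, different lineages use different draws, so $r\le n$ and $r'\le n$.

The forest has $n_s+n_e-n$ vertices and $n_e$ edges, hence $n_s-n$ trees. Every tree contains a source. Each lineage always lies in the tree of the source from which it was last drawn. It follows that:

- if $r\ge1$, two distinct sources of $K$ lie in one tree;
- if $r'\ge1$, two distinct sources of $K'$ lie in one tree;
- on $\mathcal E$, a source of $K$ and a source of $K'$ lie in one tree.

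These three links between sources cannot form a cycle, so each one that is present lowers the number of trees by one. Thus $n$ is at least the number of these three events that occur.

By (11), each expectation in the lemma is at most

$$C\sum_{j\ge j_0}j^2\kappa^{8j}\frac{(d^2\tau)^j}{j!}\le C\tau^{j_0},$$

with $j_0=1,2,1,2,3$ respectively. The last inequality uses $\tau\le1$. ∎

### A.3 Proof for Theorem 4.4

*Unbiasedness.* For any constant $z>0$,

$$\mathbb E\log\hat Z=\log z+\mathbb ER_k(\hat Z/z)+\sum_{m=0}^k\lambda_mz^{-m}\,\mathbb E\hat Z^m .$$

Differentiate with $z$ held fixed. Use (1) for the remainder, noting that $uR_k'(u)=(1-u)^k$, and use (5) for the powers. Since $\mathbb E[\hat F_m\mid\mathcal F_T]=\mathbb E[A-B\mid\mathcal F_T]$, the expression (7) with $U=\hat Z/z$ has mean $g$. The pilot is independent of the main run, so $\mathbb E[\hat g_k\mid\hat Z']=g$. In particular,

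$$\operatorname{Var}(\hat g_k)=\mathbb E\operatorname{Var}(\hat g_k\mid\hat Z').\tag{12}$$

*The remainder.* From now on let $N\ge T$. Write $U=M/M'$, where $M'=\hat Z'/Z$. By Lemma 4.2 and Hölder's inequality, $\|U-1\|_{L^\gamma}\le C\sqrt\tau$ and $\|1/U\|_{L^\gamma}\le C$ for each fixed $\gamma\ge2$.

Integrating $R_k'$ gives $|R_k(u)|\le|1-u|^{k+1}(1+1/u)$. We also have $\|D\|\le(\alpha+\beta)T$. Hölder's inequality and the identity $\tau NT=T^2$ now give

$$\mathbb E\big\|R_k(U)S+(1-U)^kD\big\|^2\le C(\alpha+\beta)^2\big(\tau^{k+1}NT+\tau^kT^2\big)\le C(\alpha+\beta)^2T^2\tau^k.\tag{13}$$

The same bound holds with $M$ in place of $U$.

*Noise from the filter.* Let $f$ be $A$ or $B$, and put $\bar f=\mathbb E[f(K)\mid\mathcal F_T]$. Then

$$\mathbb E\|M^m\bar f\|^2=\mathbb E\big[M^{2m}\langle f(K),f(K')\rangle\big].$$

Consider two arrays that share no particle. Their concatenation has the same leaders as the two arrays have separately. By (8), it therefore has the same conditional probability under a single $2m$-tracing as the pair has under $(K,K')$. Its pattern is the disjoint union $\pi\sqcup\pi'$, and $\Gamma_{\pi\sqcup\pi'}=\Gamma_\pi\otimes\Gamma_{\pi'}$.

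Apply (4) with $2m$ lineages outside $\mathcal E$, and with $m$ lineages to the squared mean. This gives

$$\begin{aligned}\operatorname{Var}(M^m\bar f)={}&\mathbb E\big[M^{2m}\langle f(K),f(K')\rangle;\ \mathcal E\big]\\&+Z^{-2m}\sum_{\pi,\pi'}\big(\mu_N(\pi\sqcup\pi')-\mu_N(\pi)\mu_N(\pi')\big)\langle\Gamma_\pi(f),\Gamma_{\pi'}(f)\rangle .\end{aligned}$$

Terms with $\mu_N(\pi)\mu_N(\pi')=0$ vanish. For the others, the ratio $\mu_N(\pi\sqcup\pi')/(\mu_N(\pi)\mu_N(\pi'))$ is the probability that independent uniform subsets of $\{1,\dots,N\}$ of sizes $|\pi_t|$ and $|\pi'_t|$ are disjoint for every $t$. It therefore lies in $[1-m^2\tau,1]$, and

$$\operatorname{Var}(M^m\bar f)\le\mathbb E\big[M^{2m}\|f(K)\|\,\|f(K')\|;\ \mathcal E\big]+m^2\tau\big(\mathbb E[M^m\|f(K)\|]\big)^2 .$$

Insert $\|A\|\le m\alpha T$ and $\|B\|\le\beta r$. Lemmas 4.2 and A.1 yield

$$\operatorname{Var}(M^m\bar A)\le C\alpha^2T^2\tau,\qquad\operatorname{Var}(M^m\bar B)\le C\beta^2\tau^3 .$$

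*Noise from the tracings.* Averaging $A$ over $N$ tracings adds at most $C\alpha^2T^2/N$ to the variance. For $m\ge2$, we have $\chi\le\mathbb P(r'\ge1\mid\mathcal F_T)$, so

$$\mathbb E\big[\|\tilde B\|^2\mid\mathcal F_T\big]\le\binom m2\chi\,\mathbb E\big[\|B\|^2\mid\mathcal F_T\big]\le C\beta^2\,\mathbb E\big[r^2\,\mathbf 1\{r'\ge1\}\mid\mathcal F_T\big].$$

By Lemma A.1, averaging $\tilde B$ adds at most $C\beta^2\tau^2/N$. Since $1/N\le\tau$,

$$\operatorname{Var}(M^m\hat F_m)\le C(\alpha^2T^2\tau+\beta^2\tau^3).\tag{14}$$

*Conclusion.* We have $\operatorname{Var}(U^m\hat F_m\mid\hat Z')=(M')^{-2m}\operatorname{Var}(M^m\hat F_m)$ and $\mathbb E(M')^{-2m}\le C$. The variance of a sum of $k+1$ terms is at most $k+1$ times the sum of their variances. Combining (12), (13) and (14), and using $\tau^k\le\tau$, proves the first bound.

If $N\ge T^{1+\varepsilon}$ and $k\ge3+2/\varepsilon$, then $\tau\le T^{-\varepsilon}$ and $T^2\tau^k\le\tau^3$. This proves the second bound. ∎

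### A.4 Proof for Proposition 5.1

Take the constant $z$ in Appendix A.3 to be the current value of $Z$. By (13),

$$g=\sum_{m=1}^k\lambda_m\,\mathbb E[M^m(A-B)]+O\big((\alpha+\beta)T\tau^{k/2}\big).$$

*The term $A$.* The unique pattern with $r=0$ has $\mu_N(\pi)=1-O(\tau)$. Its measure is the product of $m$ copies of $\prod_tp_t$, so $\Gamma_\pi(A)=mZ^m\nabla\log Z$. Moreover, $\|\nabla\log Z\|\le\alpha T$. By Lemma A.1, all other patterns together contribute $O(\alpha T\tau)$. Hence

$$\mathbb E[M^mA]=m\nabla\log Z+O(\alpha T\tau).$$

*The term $B$.* This term vanishes when $r=0$. A pattern with $r=1$ is specified by one pair of lineages and one time $t$, and has $\mu_N(\pi)=N^{-1}(1-O(\tau))$.

Let $Z_{t-1}=\int\prod_{s<t}p_s$, with $Z_0=1$, so that $Z=Z_{t-1}\eta_t(h_t)$. The $m-2$ uninvolved lineages contribute $Z^{m-2}$ to $\Gamma_\pi(B)$. The follower's path before time $t$ contributes $Z_{t-1}$. The leader's path and its two continuations contribute $Z_{t-1}\eta_t(h_t^2b_t)$. Thus $\Gamma_\pi(B)=Z^mv_t$, and $\|v_t\|\le\kappa\beta$.

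By Lemma A.1, patterns with $r\ge2$ contribute $O(\beta\tau^2)$. Hence

$$\mathbb E[M^mB]=\binom m2\frac1N\sum_tv_t+O(\beta\tau^2).$$

For $k\ge2$, we have $\sum_mm\lambda_m=P_k'(1)=1$ and $\sum_m\binom m2\lambda_m=\frac12P_k''(1)=-\frac12$. Since also $\tau^{k/2}\le\tau$, the claim follows. ∎

### A.5 Proof for Theorem 5.2

Assume $(\alpha,\beta)\ne(0,0)$, since otherwise there is nothing to prove. Under either hypothesis on $N$, a large $N_0$ makes $\tau$ as small as we wish. Indeed, $N\ge T^{1+\varepsilon}$ implies $\tau\le N^{-\varepsilon/(1+\varepsilon)}$.

Fix $\delta\in(0,1)$ with $\big(\frac{1+\delta}{1-\delta}\big)^2<\kappa$. Fix a rational $\rho_0$ with

$$\frac1{8\sqrt{\Lambda NT}}\le\rho_0\le\frac1{4\sqrt{\Lambda NT}},$$

so that $T\rho_0$ is of order $\sqrt\tau$. Let $L$ be a large integer for which $(1+\rho_0)L/2$ is an integer.

*The models.* Each $x_t$ contains a seed $u_t\in\{1,\dots,L\}$ and a sign $e_t$. The first state also contains a branch $\sigma\in\{\pm1\}$. With densities taken relative to the uniform distribution, set

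$$q_t=1+\beta\theta\sigma e_t,\qquad p_t=\big(1+\delta\zeta_t(\sigma,u_t)\big)(1+\delta e_t)\,e^{\alpha\theta\sigma}.$$

For $\rho\in\{\pm\rho_0\}$, draw the tables $\zeta_t(\sigma,\cdot)\in\{\pm1\}^L$ independently, each uniformly among the tables with average $\rho\sigma$. The tables are then fixed as part of the model. The law of $\hat Z$ depends on them only through $\rho$, so the gradient at $\theta=0$ is a number $g(\rho)$.

At $\theta=0$, we have $a_t=\alpha\sigma$ and $b_t=\beta\sigma e_t$. Put $\omega=\operatorname{artanh}(\delta\rho)$, so that $1+\delta\rho\sigma=e^{\sigma\omega}/\cosh\omega$. Then

$$h_t=(1+\delta\zeta_t)(1+\delta e_t)\Big(\frac{e^{\sigma\omega}}{\cosh\omega}\Big)^{T-t},\qquad\frac{\sup h_t}{\inf h_t}\le\Big(\frac{1+\delta}{1-\delta}\Big)^2e^{2T|\omega|}.$$

For small $\tau$, this ratio is at most $\kappa$ and $T|\omega|\le1$. So Assumption 3.1 holds.

*The gradients are separated.* Summing over the two branches gives $\nabla\log Z=\alpha T\tanh(T\omega)$.

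Under $\eta_t$, branch $\sigma$ has probability $e^{\sigma(t-1)\omega}/\big(2\cosh((t-1)\omega)\big)$. Given $\sigma$, the signs $\zeta_t$ and $e_t$ are independent, with

$$\mathbb E(1+\delta\zeta_t)^2=1+\delta^2+2\delta\rho\sigma,\qquad\mathbb E\big[e_t(1+\delta e_t)^2\big]=2\delta .$$

Substituting into the definition of $v_t$,

$$v_t=2\delta\beta\Big[(1+\delta^2)\sinh\big((2T-t-1)\omega\big)+2\delta\rho\cosh\big((2T-t-1)\omega\big)\Big]\frac{\cosh((t-1)\omega)\cosh^2\omega}{\cosh^2(T\omega)}.$$

Both $\nabla\log Z$ and $v_t$ are odd in $\rho$. At $\rho=\rho_0$ we have $\omega\ge\delta\rho_0$, so the bracket is at least $\delta T\rho_0$. Since $T\omega\le1$,

$$\nabla\log Z\ge\tfrac12\delta\alpha T^2\rho_0,\qquad v_t\ge\tfrac12\delta^2\beta T\rho_0 .$$

The leading terms in Proposition 5.1 therefore sum to at least

$$2\Delta:=c_1\sqrt\tau\,(\alpha T+\beta\tau),$$

where $c_1>0$ depends only on $\delta$ and $\Lambda$.

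Apply that proposition with $k=\lceil4+2/\varepsilon\rceil$. Then $T\tau^{k/2}\le\tau^2$, so its error is at most $C\tau(\alpha T+\beta\tau)$. This is at most $\Delta$ for small $\tau$, and hence

$$g(\rho_0)\ge\Delta,\qquad g(-\rho_0)\le-\Delta .$$

For the last sentence of the theorem, use the same models with $\beta=0$ and take $k=2$. That case requires only that $\tau$ be small.

*The models are hard to distinguish.* A call reveals at most one table entry, so we may assume that the algorithm reads $n\le\Lambda NT$ distinct entries. Given the past, each new entry has mean within $2n/(L-n)$ of $\rho\sigma$. As $L\to\infty$, the transcript therefore converges in total variation, uniformly over algorithms, to the transcript for independent entries.

With independent entries, each read contributes $\rho_0\log\frac{1+\rho_0}{1-\rho_0}\le3\rho_0^2$ to the relative entropy between the two hypotheses. By the chain rule the total is at most $3/16$, and Pinsker's inequality bounds the total variation by $\sqrt{3/32}<1/3$. For large $L$, the actual transcripts are thus within total variation $1/2$.

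Consequently, under one of the two hypotheses the output fails to have the sign of $\rho$ with probability at least $1/4$. Its mean squared error, averaged over the tables, is then at least $\Delta^2/4$, and some fixed choice of tables attains at least this average. Finally,

$$\Delta^2\ge\frac{c_1^2}{4}\left(\alpha^2\frac{T^3}{N}+\beta^2\frac{T^3}{N^3}\right).\qquad∎$$
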